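# Convergence Rates of the Barr–Gilbert Algorithm for Linear Minimum-Time Regulator Problems Without Transversality

Claude

*Autonomous unpublished manuscript*

*Abstract*—The outer iteration of the Barr–Gilbert algorithm is known to converge geometrically under a transversality assumption, with a ratio which depends on the problem data. Linear minimum-time regulator problems are considered here, with the reachable set referred to a fixed time. It is shown that the assumption can be dropped whenever zero lies in the relative interior of the compact convex control set $U$. For symmetric $U$ the ratio then depends only on the system order $n$ and the acceptance parameter $\theta$ of the inner iteration, and its dependence on $n$ is of optimal order. For fixed $n\ge2$, $\theta<1$, and $U\ne\{0\}$, the worst-case number of outer iterations is also determined, taken over normalized time-varying systems and all approximate projections which the algorithm accepts. For terminal error $\epsilon$ it is of order $\ln(1/\epsilon)$, $\epsilon^{-n/(n+2)}$, or $\epsilon^{-1}$, according as zero is in the relative interior of $U$, on its relative boundary, or outside it.

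## I. Introduction

A classical way to compute time-optimal controls is to find the least $\omega^*$ for which a convex set $K(\omega)\subset R^n$ contains the origin. Neustadt [2] and Eaton [3] approached $\omega^*$ from below by following support hyperplanes until they reach the origin. Fujisawa and Yasuda [4] and Barr and Gilbert [1] obtained each hyperplane from an approximate projection of the origin on $K(\omega)$. The resulting procedure is Algorithm AP1 of [1]. Buzikov and Mayer [5] give a recent account of these methods and compare them numerically.

Let $\rho(\omega)$ be the distance from the origin to $K(\omega)$. For Lipschitz continuous $K(\cdot)$, the proof of [1, Theorem 9] bounds the number of outer iterations by $O(1/\epsilon)$. Geometric convergence is proved in [1, Theorem 10] under the transversality assumption

**A4:** $\rho(\omega)\ge c\,(\omega^*-\omega)$ for $\omega\le\omega^*$, where $c>0$.

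A related condition is used in [4]. The ratio obtained in [1] tends to one as $c\to0$, and A4 fails in very simple regulator problems (see Section VII).

Bounds free of transversality are known for Newton iterations on a convex function. Aravkin *et al.* [6, Theorem 2.4] give one when upper and lower estimates of the function are within a factor less than two, which corresponds to $\theta>1/2$ below. In minimum-time problems, however, $\rho$ need not be convex.

This paper asks whether the structure of the regulator problem can take the place of A4. The answer is decided by the position of zero relative to the control set $U$. Let the reachable set be referred to a fixed time, and suppose $-U\subset\alpha U$ with $\alpha\ge1$. Then the unmodified algorithm stops after at most
$$\frac{5\alpha n}{\theta}\ln\frac{2D}{\theta\epsilon}$$
outer iterations. Here $D\ge\epsilon$ bounds the diameter of the set of displacements produced by the controls. Normality, controllability, and smoothness are not required, and the initial set does not enter. If no such $\alpha$ exists and $n\ge2$, the worst case grows as a power of $1/\epsilon$, even with exact projections.

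The main proof follows the growth in volume of a weighted sum of segments. It is patterned on the determinant argument for online leverage scores [7], [8]. Section VI uses a parallel-body argument in the manner of Dudley [9], and an example similar in spirit to Nemirovskii's example for the cutting-plane method [10, Ch. XV]. Only outer iterations are counted. Nested sets could of course be treated by bisection; the object here is to determine how Algorithm AP1 itself behaves.

Section II states the algorithm, and Section III introduces the assumption which replaces A4. The upper bounds are in Section IV, and examples showing their sharpness are in Section V. Section VI treats all positions of the control set, and Section VII discusses two linear systems.

## II. Notation and the Algorithm

The Euclidean inner product and norm are $\langle x,y\rangle$ and $\|x\|$, a prime denotes transposition, and $[x,y]$ is a segment. The support function of a compact set $X$ is $h_X(\eta)=\max_{x\in X}\langle x,\eta\rangle$. Sums of sets are Minkowski sums, so that support functions add.

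The parameter set $\Omega$ has endpoints $\omega_L$ and $\omega_U$. It is either a compact interval or, as in problem AP3 of [1], a finite set of integers. Each $K(\omega)$ is nonempty, compact, and convex. When $\Omega$ is an interval, $K(\cdot)$ is continuous. It is assumed that $0\in K(\omega)$ for some $\omega$, and $\omega^*$ is the least such value. Write
$$g(\omega,\eta)=\min_{z\in K(\omega)}\langle\eta,z\rangle=-h_{K(\omega)}(-\eta).$$

### Algorithm AP1

Choose $\epsilon\ge0$ and $0<\theta\le1$. Begin with $k=0$ and $\omega_0=\omega_L$.

*Step 1:* Find $z_k\in K(\omega_k)$ such that either $\|z_k\|\le\epsilon$, in which case stop, or
$$g(\omega_k,\eta_k)\ge\theta\|z_k\|,\qquad \eta_k=z_k/\|z_k\|.\tag{1}$$

*Step 2:* Let $\omega_{k+1}$ be the least $\omega>\omega_k$ in $\Omega$ with $g(\omega,\eta_k)\le0$. Repeat Step 1 with $k+1$ in place of $k$.

Test (1) is the test $\gamma\ge\theta$ of [1], and always $\omega_k\le\omega^*$. Any sequence $(\omega_k,z_k)$ which obeys these rules is called a *run*, however the $z_k$ are found. Its *length* is the number of times Step 2 is performed. A run is *exact* if each $z_k$ is the point of $K(\omega_k)$ nearest the origin. For $z_k\ne0$ this is equivalent to (1) with $\theta=1$.

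## III. Increments of the Parameterized Set

The assumption to be used in place of A4 is the following.

**A5:** For all $a\le b$ in $\Omega$ there is a compact convex set $Z(a,b)$ such that
$$K(b)=K(a)+Z(a,b),\qquad -Z(a,b)\subset\alpha Z(a,b),\tag{2}$$
where $\alpha\ge1$ is a constant.

Convexity and (2) give $0\in Z(a,b)$. Subtraction of support functions shows that the increments over adjacent intervals add. Let $Z=Z(\omega_L,\omega_U)$, and let $D>0$ be an upper bound on its diameter.

Consider the problem of steering $\dot x=A(t)x+B(t)u$ to the origin in least time. The initial state may be chosen in a compact convex set $X$, for example a single point, and $u(t)$ lies in a compact convex set $U$. Let $\Phi$ be the fundamental matrix with $\Phi(\omega_L)=I$. The reachable set is $\Phi(\omega)K(\omega)$, where
$$K(\omega)=X+\int_{\omega_L}^{\omega}G(t)U\,dt,\qquad G=\Phi^{-1}B.\tag{3}$$
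Thus $K(\omega)$ is the reachable set referred to the initial time. Any other fixed reference time gives a family of the same form.

For integrable $G$ the integral in (3) is compact and convex, with support function $\int h_U(G'(t)\eta)\,dt$ [11]. Hence A5 holds whenever $-U\subset\alpha U$. Such an $\alpha$ exists exactly when zero is in the relative interior of $U$, and $\alpha=1$ serves for symmetric $U$. The same is true in discrete time. Problem CP1 of [1] also satisfies A5 with $\alpha=1$.

Now suppose only that the first relation in (2) holds, and consider a run. For each $k$ at which Step 2 is performed, put $Z_k=Z(\omega_k,\omega_{k+1})$. For every $\eta$,
$$g(\omega_k,\eta)-g(\omega_{k+1},\eta)=h_{Z_k}(-\eta).\tag{4}$$
Choose $v_k\in-Z_k$ to maximize $\langle\eta_k,v_k\rangle$. By (1), (4), and Step 2,
$$\langle\eta_k,v_k\rangle\ge\theta\|z_k\|.\tag{5}$$

If also every increment contains zero, the sets $K(\omega)$ increase with $\omega$. Define
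$$d_k=\min_{i\le k}\|z_i\|.$$
Then $g(\omega_j,\eta)\le d_j$ for every unit vector $\eta$. Together with (1) and (4) this yields
$$\theta\|z_k\|\le d_k,\qquad \sum_{i=j}^{k-1}h_{Z_i}(-\eta_k)\le d_j\quad(j<k).\tag{6}$$

Thus the new increment is large in the direction $-\eta_k$, while the earlier increments are small in that direction. The next result converts this into growth of volume.

### Theorem 1

Let $W=-W$ be a compact convex set with nonempty interior in a subspace $E\subset R^n$. Suppose $v\in E$, $\tau>0$, $\langle\eta,v\rangle>0$, and $\langle\eta,v\rangle\ge\tau h_W(\eta)$. Then, with volume taken in $E$,
$$\operatorname{vol}(W+[-v,v])\ge(1+\tau)\operatorname{vol}W.$$

*Proof:* A chord of $W$ parallel to $v$ and of length $\lambda\|v\|$ satisfies $\lambda\langle\eta,v\rangle\le2h_W(\eta)$. Hence $\lambda\le2/\tau$. Adding $[-v,v]$ replaces $\lambda$ by $\lambda+2\ge(1+\tau)\lambda$. Integrate over all such chords.

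## IV. Geometric Convergence

### Theorem 2

Let A5 hold and put $\mu=\exp(-\theta/(5\alpha n))$. In every run, at each $k$ for which Step 2 is performed,
$$\|z_k\|\le2\theta^{-2}D\,\mu^{k+1}.\tag{7}$$
If $0<\epsilon\le D$, every run has length at most $5\alpha n\theta^{-1}\ln(2D/(\theta\epsilon))$.

*Proof:* Let Step 2 be performed at $k=0,\dots,N-1$. Let $E$ be the span of $v_0,\dots,v_{N-1}$, and let $W_0$ be its unit ball. Define
$$a_k=d_0/d_k^2,\qquad W_{k+1}=W_k+a_k[-v_k,v_k].$$
The weights $a_k$ are nondecreasing.

By (2), both $-v_i$ and $v_i/\alpha$ belong to $Z_i$. Therefore $|\langle\eta_k,v_i\rangle|\le\alpha h_{Z_i}(-\eta_k)$. Setting $a_{-1}=0$, summing by parts, and using (6) gives
$$\sum_{i<k}a_i|\langle\eta_k,v_i\rangle|
=\sum_{j<k}(a_j-a_{j-1})\sum_{i=j}^{k-1}|\langle\eta_k,v_i\rangle|
\le\alpha\sum_{j<k}(a_j-a_{j-1})d_j .$$
In the last sum the term $j=0$ equals one, and for $j\ge1$
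$$(a_j-a_{j-1})d_j=d_0\Big(\frac1{d_j}-\frac1{d_{j-1}}\Big)\Big(1+\frac{d_j}{d_{j-1}}\Big)\le2d_0\Big(\frac1{d_j}-\frac1{d_{j-1}}\Big).$$
That sum is thus at most $2d_0/d_k-1$, and consequently
$$h_{W_k}(\eta_k)\le2\alpha d_0/d_k.$$
On the other hand, (5) gives $\langle\eta_k,a_kv_k\rangle\ge\theta d_0/d_k$. Theorem 1 applies with $\tau=\theta/(2\alpha)$, so that
$$\operatorname{vol}W_N\ge(1+\tau)^N\operatorname{vol}W_0.\tag{8}$$

For an estimate in the other direction, let $S=\sum_{i<N}[0,-v_i]$. Since the increments contain zero and add, $S\subset Z\cap E$. Moreover,
$$W_N\subset W_0+a_{N-1}(S-S)\subset(1+a_{N-1}D)W_0.\tag{9}$$
By (5), $d_0\le\|v_0\|/\theta\le D/\theta$. Hence (8) and (9) imply
$$(1+\tau)^{N/n}\le1+\frac{d_0D}{d_{N-1}^2}\le\frac{2D^2}{\theta^2d_{N-1}^2}.$$
Because $\tau\le1/2$, $\ln(1+\tau)\ge4\tau/5$. It follows that
$$d_{N-1}\le2\theta^{-1}D\mu^N.$$
The first inequality in (6) now gives (7), and $d_{N-1}>\epsilon$ gives the bound on the length.

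The order $n$ can be replaced by a measure of the effective size of $Z$. Let $H(r)$ be the logarithm of the least number of balls of radius $r$ which cover $Z$.

### Theorem 3

Under A5 and for $\epsilon>0$, every run has length at most
$$\frac{5\alpha}{\theta}\,H\!\left(\frac{\theta^2\epsilon^2}{12\alpha D}\right).$$

*Proof:* Retain the preceding notation and let $r=\theta^2\epsilon^2/(12\alpha D)$. Since $a_{N-1}\le D/(\theta\epsilon^2)$, one has $2a_{N-1}r\le\tau/3$.

The set $S$ is centrally symmetric, so $S-S$ is a translate of $2S$. Projecting the centers of a cover of $Z$ on $E$ covers $S$ by $e^{H(r)}$ balls of radius $r$ in $E$. By (9), $W_N$ is then covered by $e^{H(r)}$ translates of $(1+\tau/3)W_0$. As $\dim E\le N$, (8) gives
$$(1+\tau)^N\le e^{H(r)}(1+\tau/3)^N.$$
Finally, $(1+\tau)/(1+\tau/3)\ge1+\tau/2\ge\exp(\theta/(5\alpha))$.

For controllable time-invariant systems the other conclusion of [1, Theorem 10], geometric convergence of $\omega_k$, also holds without A4.

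### Theorem 4

In (3) let $G(t)=e^{-At}B$, where $(A,B)$ is a constant controllable pair. Let zero be interior to $U$, and let $-U\subset\alpha U$ with $\alpha\ge1$. There is a constant $C$, depending on the problem and on $\theta$, such that
$$\omega^*-\omega_k\le C\exp\!\big(-\theta k/(5\alpha n^2)\big)$$
in every run, at each $k$ for which Step 2 is performed.

*Proof:* Assume $\omega^*>\omega_L$. For each $\omega<\omega^*$ some unit vector $\eta$ has $g(\omega,\eta)>0$. Passing to a limit gives a unit vector $\eta^*$ with $g(\omega^*,\eta^*)\ge0$.

By controllability, the analytic function $B'e^{-A't}\eta^*$ vanishes at $\omega^*$ to order at most $n-1$. Since $U$ contains a ball about zero, there is $c>0$, independent of the run, such that
$$\|z_k\|\ge g(\omega_k,\eta^*)\ge\int_{\omega_k}^{\omega^*}h_U(-B'e^{-A't}\eta^*)\,dt\ge c\,(\omega^*-\omega_k)^n.$$
Now apply (7).

*Remark 1:* Root finding in Step 2 may be relaxed, as in [1, Remark 11], to $g(\omega_{k+1},\eta_k)\le\phi\,g(\omega_k,\eta_k)$ with $0<\phi<1$ and $\omega_{k+1}$ not beyond the first root. Theorems 2–4 then hold with $(1-\phi)\theta$ in place of $\theta$.

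*Remark 2:* The proofs do not use the fact that $\eta_k$ is parallel to $z_k$. They therefore cover the version in which the projection is made on the reachable set $\Phi(\omega_k)K(\omega_k)$ and the normal is then carried forward by the adjoint equation [5]. In the coordinates (3), that version satisfies the inequality in (1) with $\theta/\kappa$ in place of $\theta$, where $\kappa$ bounds $\|\Phi\|\,\|\Phi^{-1}\|$. For an infinite run, take $\lim\omega_k$ as the reference time and discard an initial portion. This makes $\kappa$ arbitrarily close to one, so the asymptotic ratio is still at most $\mu$.

## V. Sharpness of the Rates

If $U\ne\{0\}$, there is a linear functional $\ell$ with $\max_U\ell=1$. The examples have $G(t)u=-b(t)\ell(u)$, that is,
$$K(\omega)=X-\int_{\omega_L}^{\omega}b(t)\,\ell(U)\,dt.\tag{10}$$
The following result supplies an initial set which produces a prescribed run.

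Let $b$ be integrable on $[\omega_0,\bar\omega]$, and let $\omega_L=\omega_0<\omega_1<\cdots$ tend to $\bar\omega$. Let $\{z_k\}$ be a bounded sequence in which $z_k$ is a positive multiple of a vector $y_k\neq0$. Define
$$c(\omega)=\int_{\omega_0}^{\omega}b(t)\,dt,\qquad p_{jk}=\langle y_k,c(\omega_{k+1})-c(\omega_j)\rangle,$$
$$\Pi=\{x:\langle y_k,x-c(\omega_{k+1})\rangle\ge0\text{ for all }k\}.$$

### Theorem 5

Suppose that:

1. $\langle y_k,b(t)\rangle\ge0$ for all $k$ and $t$, with strict inequality almost everywhere on $[\omega_k,\omega_{k+1}]$;
2. $\langle z_j,y_k\rangle\ge p_{jk}$ for all $j,k$, and $p_{kk}\ge\theta\langle z_k,y_k\rangle$;
3. some bounded subset of $\Pi$ meets every hyperplane $\langle y_k,x-c(\omega_{k+1})\rangle=0$.

Then there is a compact convex $X$ for which $(\omega_k,z_k)$ is an infinite run for (10) with $\epsilon=0$, and $\omega^*=\bar\omega$.

*Proof:* By 1) and 2), $\Pi$ contains $c(\bar\omega)$ and all the points $z_j+c(\omega_j)$. Let $X$ be the intersection of $\Pi$ with a closed ball containing these points and the subset in 3). A constant control with $\ell(u)=1$ shows that $z_j\in K(\omega_j)$ and $0\in K(\bar\omega)$. By 1) and 3),
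$$g(\omega,y_k)=\langle y_k,c(\omega_{k+1})-c(\omega)\rangle.$$
Thus 2) gives (1), and the first zero of this function is $\omega_{k+1}$. In particular, $0\notin K(\omega)$ for $\omega<\bar\omega$.

Under 1), $p_{jk}\le0$ when $j>k$. If the $y_k$ have positive inner products with one another, only the case $j\le k$ of 2) needs checking.

### Theorem 6

1. For every $n\ge2$ and every compact convex $U\ne\{0\}$, some family (3) has an infinite exact run in which $\|z_k\|$ is of order $4^{-k/(n-1)}$.
2. Let $0<\theta<1$, $n\ge3$, and $n>14\theta/(1-\theta)$. Define $\lambda\in(0,1)$ by
$$\lambda^n=1-\frac{14\theta}{(1-\theta)n}.$$
For the $n$-fold integrator with $|u|\le1$ and a suitable compact convex initial set, there is an infinite run in which $\omega^*-\omega_k$ is proportional to $\lambda^k$ and $\|z_k\|$ is of order $\lambda^{nk}$.

*Proof:* Let $e_1,\dots,e_n$ be the coordinate vectors.

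For 1), let $q=2^{-1/(n-1)}$, and let $f_0,f_1,\dots$ pass cyclically through $e_1,\dots,e_{n-1}$. Choose $\sigma>0$ with $(1+\sigma^2)^{-1}\ge\max\{q^2,3/4\}$. Put
$$\omega_{k+1}-\omega_k=q^k,\qquad b(t)=f_k\ \text{ on }[\omega_k,\omega_{k+1}),\qquad y_k=e_n+\sigma q^kf_k .$$
Then $p_{kk}=\sigma q^{2k}$. Take $z_k=p_{kk}y_k/\|y_k\|^2$.

For $j<k$, write $k=i+s(n-1)$ with $j\le i<j+n-1$. Summing the intervals which contribute to $p_{jk}$ gives
$$p_{jk}=\sigma q^{2i}\,2^{-s}(2-2^{-s}).$$
If $s=0$, then $i>j$ and this is at most $q^2p_{jj}$. If $s\ge1$, it is at most $3p_{jj}/4$. Since $\langle z_j,y_k\rangle\ge p_{jj}/(1+\sigma^2)$, the first two hypotheses of Theorem 5 hold with $\theta=1$. The points $z_k+c(\omega_k)$ satisfy the third. This proves 1).

For 2), let $m=\lfloor(n-1)/2\rfloor\ge1$. With $L_j$ denoting the Legendre polynomials, put
$$\Lambda(y)=(m+1)^{-2}\sum_{j=0}^m(2j+1)L_j(2y-1).$$
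Orthogonality gives $\int_0^1\Lambda^2=(m+1)^{-2}$. Also $\Lambda(y)\ge1$ for $y\ge1$. The Christoffel–Darboux formula [12] gives
$$\Lambda(y)=\frac{L_m(2y-1)-L_{m+1}(2y-1)}{2(m+1)(1-y)}.$$
Hence $\Lambda(0)\ne0$, and $|\Lambda|\le2/(m+1)$ on $[0,1/2]$. Define
$$P(x)=x^{n-1}\Lambda(1/x)^2,\qquad Q(x)=\int_\lambda^xP(s)\,ds.$$
The function $P$ is a polynomial of degree $n-1$ and is nonnegative for $x\ge0$. Furthermore,
$$Q(1)\ge\frac{1-\lambda^n}{n}=\frac{14\theta}{(1-\theta)n^2}.$$

Let $x\ge1$. The substitution $y=1/s$ bounds the integral of $P$ over $[1,\min\{x,2\}]$ by $2x^n/(m+1)^2$. The integral over any remaining part of $[1,x]$ is at most $4x^n/(n(m+1)^2)$. Since $n\ge3$ and $m+1\ge n/2$,
$$\sup_{x\ge1}\frac{Q(x)}{x^n}\le Q(1)+\frac{40}{3n^2}<\frac{Q(1)}\theta.\tag{11}$$

Now let $Ae_i=e_{i+1}$ for $i<n$, $Ae_n=0$, and $b(t)=e^{-At}e_1$ on $[-T,0]$. The components of $b(-s)$ are $s^i/i!$, $0\le i<n$. A vector $y(\tau)$ is therefore determined for each $\tau>0$ by
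$$\langle y(\tau),b(-s)\rangle=\tau^{n-1}P(s/\tau),$$
and it has a nonzero limit as $\tau\to0$. Put
$$\tau_k=T\lambda^k,\qquad\omega_k=-\tau_k,\qquad y_k=y(\tau_k).$$
Then $p_{jk}=\tau_k^nQ(\tau_j/\tau_k)$. Take $z_k=p_{kk}y_k/(\theta\|y_k\|^2)$.

Hypothesis 1) of Theorem 5 is clear. As $T\to0$, the ratios $\langle y_j,y_k\rangle/\|y_j\|^2$ tend uniformly to one. The strict inequality (11) thus gives hypothesis 2) for small $T$.

For hypothesis 3), observe that $x=c(0)+\xi$ satisfies
$$\langle y_j,x-c(\omega_{j+1})\rangle=\langle y(\tau_j),\xi\rangle+\beta\tau_j^n,\qquad\beta=\int_0^\lambda P>0.$$
The coefficients of $x^{n-1}$ and $x^{n-1-2m}$ in $P$ are nonzero. By choice of $\xi$, the quantity $-\langle y(\tau),\xi\rangle$ can therefore be made any affine function of $w=\tau^{2m}$. Take it to be the tangent at $w=\tau_k^{2m}$ to the convex function $\beta w^{n/(2m)}$. Then $x$ lies in $\Pi$ and on the $k$th hyperplane, and these points are bounded uniformly in $k$. Theorem 5 applies, and the formulas for $\omega_k$ and $z_k$ give the stated rates.

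*Remark 3:* Part 1) shows that the factor $n$ in Theorem 2 is needed even with exact projections. For $\alpha=1$, $\theta\le1/2$, and $n\ge28$, part 2) shows that the exponents $\theta/n$ and $\theta/n^2$ in Theorems 2 and 4 are correct to within absolute constant factors. The runs in part 2) are not exact.

## VI. Position of Zero Relative to the Control Set

Fix $n\ge2$, $0<\theta<1$, and a nonempty compact convex set $U\ne\{0\}$. Consider all families (3) for which $\omega^*$ exists, $X$ is compact and convex, and
$$\int_\Omega\|G(t)\|\,dt\le1.$$
Let $N_U(\epsilon)$ be the supremum of the lengths of their runs. Constants in this section may depend on $n$, $\theta$, and $U$.

### Theorem 7

As $\epsilon\to0$, $N_U(\epsilon)$ is bounded above and below by positive constant multiples of:

1. $\ln(1/\epsilon)$, if zero is in the relative interior of $U$;
2. $\epsilon^{-n/(n+2)}$, if zero is on the relative boundary of $U$;
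3. $\epsilon^{-1}$, if $0\notin U$.

In cases 1) and 3) the lower bound is attained by exact runs. In case 2) there are exact runs of length at least a constant times $\epsilon^{-1/2}$.

*Proof:* Case 1) follows from Theorem 2 and a rescaling of the example in part 1) of Theorem 6. For the other cases let $R=\max_{u\in U}\|u\|$. The normalization of $G$ implies
$$\sum_k\|v_k\|\le R.\tag{12}$$

*Upper bound in case 2).* Here every increment contains zero, so (6) is available. Fix $r>0$. The indices with $r<d_k\le2r$ are consecutive. Let there be $M\geq 1$ of them, and consider only these indices. By (5) and (6),
$$\langle\eta_k,v_k\rangle>\theta r,\qquad\sum_{i<k}\max\{\langle\eta_k,v_i\rangle,0\}\le2r.$$
Thus, for each $k$, fewer than $4/\theta$ earlier indices $i$ have $\langle\eta_k,v_i\rangle>\theta r/2$. Assigning the indices in order, divide them into $\lceil4/\theta\rceil$ classes so that no class contains such a pair.

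By (12), at least $M/2$ indices have $\|v_k\|\le2R/M$. Also, finitely many caps $\{\eta:\langle\eta,e\rangle\ge3/4\}$ with $\|e\|=1$ cover the unit sphere. Hence there is a set $J$ of at least $cM$ indices which lie in one class, satisfy this bound on $\|v_k\|$, and have their $\eta_k$ in one cap.

For $k\in J$ put $y_k=\eta_k/\langle\eta_k,e\rangle$. These points lie in the hyperplane $\langle y,e\rangle=1$, within distance one of $e$. For $i<k$ in $J$,
$$\langle y_i-y_k,v_i\rangle\ge\theta r-\tfrac43\cdot\tfrac{\theta r}2=\theta r/3.$$
For each $i\in J$ except the last, let $u_i$ be the unit vector along the component of $v_i$ orthogonal to $e$. Then
$$\langle y_i-y_k,u_i\rangle\ge\delta=\frac{\theta rM}{6R}\qquad(k\in J,\ k>i).$$
By (5) and (12), $\delta\le1/6$. Consider the sets
$$C_i=\{y_i+w:\ \langle w,e\rangle=0,\ \|w\|\le1,\ \langle w,u_i\rangle>1-\delta\}.$$
The set $C_i$ misses the closed unit ball about each later $y_k$, so the $C_i$ are disjoint. Each is a cap of height $\delta$ in an $(n-1)$-dimensional unit ball and has volume at least $c\delta^{n/2}$. All lie within distance two of $e$.

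It follows that $M\le C\delta^{-n/2}$. By the definition of $\delta$, this means $M\le C'r^{-n/(n+2)}$. Summing over $r=\epsilon,2\epsilon,4\epsilon,\dots$ gives the upper bound.

*Lower bounds in case 2).* A hyperplane which supports $U$ properly at zero gives a functional with $\ell(U)=[0,1]$. Use (10) with $\omega_L=0$ and $b(t)=b_k$ on $[k,k+1)$, $0\le k<N$. Suppose $z_k\in K(k)$, $\|z_k\|>\epsilon$, and
$$\langle z_k,b_k\rangle=\min_{x\in X}\langle z_k,x\rangle\ge\theta\|z_k\|^2,\qquad\langle z_l,b_k\rangle\le0\quad(l>k).\tag{13}$$
Then $g(\omega,z_k)$ is constant for $\omega\le k$ and falls linearly to zero at $k+1$. Thus the pairs $(k,z_k)$ begin a run of length at least $N$. One further unit interval, on which $b$ equals a point of $X$, ensures that $\omega^*$ exists.

For small $\delta>0$, choose a maximal set of unit vectors in $R^{n-1}$ with mutual inner products at most $1-2\delta$. Its size is of order $\delta^{-(n-2)/2}$. Multiply these vectors by each of the radii $1,1-\delta,1-2\delta,\dots$ which are at least $1/2$. List the resulting points $w_k=r_ku_k$, $\|u_k\|=1$, with $r_k$ nonincreasing. Their number $N$ is of order $\delta^{-n/2}$, and
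$$\langle u_k,w_l\rangle\le r_k-\delta\qquad(l>k).$$
Choose $\sigma>0$ with $1-\sigma^2\ge\theta(1+\sigma^2)$, and set
$$X=\{2\epsilon(\sigma w,1):\|w\|\le1\},\qquad z_k=2\epsilon(\sigma w_k,1),$$
$$b_k=2\epsilon\delta^{-1}(1-\sigma^2r_k)\,(u_k/\sigma,\ \delta-r_k).$$
Then $z_k\in X\subset K(k)$, and
$$\langle z_l,b_k\rangle=4\epsilon^2\delta^{-1}(1-\sigma^2r_k)\big(\langle u_k,w_l\rangle+\delta-r_k\big).$$
Since $\min_{x\in X}\langle z_k,x\rangle=4\epsilon^2(1-\sigma^2r_k)$, (13) holds. Moreover, $\int\|G\|\le C\epsilon\delta^{-(n+2)/2}$. Taking $\delta$ to be a sufficiently large constant times $\epsilon^{2/(n+2)}$ meets the normalization and gives $N\ge c\epsilon^{-n/(n+2)}$.

For exact runs, work in a coordinate plane. Let $\Delta=\pi/(4N)$, $x=(2\epsilon,0)$, $X=\{x\}$, and
$$z_k=2\epsilon\cos k\Delta\,(\cos k\Delta,\ \sin k\Delta),$$
$$b_k=\frac{2\epsilon\cos k\Delta}{\sin\Delta}\,\big(\sin(k+1)\Delta,\ -\cos(k+1)\Delta\big).$$
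Direct substitution gives (13) with $\theta=1$. Also $z_0=x$, and for $k\ge1$
$$z_k=x-\frac{\sin k\Delta\,\sin\Delta}{\cos(k-1)\Delta}\,b_{k-1}.$$
The coefficient lies in $[0,1]$, so $z_k\in K(k)$. Here $\int\|G\|\le C\epsilon N^2$, which permits $N\ge c\epsilon^{-1/2}$.

*Case 3).* The upper bound $R/(\theta\epsilon)$ follows from (5) and (12).

For the lower bound, strict separation gives $\ell(U)=[a,1]$ with $0<a\le1$. In a coordinate plane let
$$z_k=2\epsilon\big((-1)^k,1\big),\qquad q=(0,6\epsilon),\qquad X=\{z_0\}.$$
Take $b=-2(q-z_k)/a$ on the first half of $[k,k+1)$, and $b=2(q-z_{k+1})$ on the second half.

All the products $\langle z_i,q-z_j\rangle$ are positive. Hence a single control minimizes both $\langle z_0,\cdot\rangle$ and $\langle z_1,\cdot\rangle$ on $K(\omega)$, namely one with $\ell(u)=a$ on first halves and $\ell(u)=1$ on second halves. Its trajectory passes along straight segments from $z_k$ to $q$ to $z_{k+1}$. Therefore $z_k\in K(k)$, $g(k,z_k)=\|z_k\|^2$, and $g(\omega,z_k)$ next vanishes at $\omega=k+1$.

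The run is exact, and each step adds at most $C\epsilon$ to $\int\|G\|$. After $N$ steps, with $N$ of order $1/\epsilon$, a final unit interval with $b=z_N$ brings the origin into $K$. This completes the proof.

## VII. Application to Two Linear Systems

### A diffusion system

Let $A$ be symmetric and negative semidefinite, and let $\|b\|\le1$. The system $\dot x=Ax+bu$, $|u|\le1$, is to be driven from rest to a compact convex target $Y$ in least time. Suppose this time is at most one. Then
$$K(\omega)=\int_0^\omega e^{At}b\,[-1,1]\,dt-Y,\qquad 0\le\omega\le1,$$
satisfies A5 with $\alpha=1$ and $D=2$.

On $[s,2s]$, expand $e^{At}b$ about $t=2s$. Since $\|A^je^{2sA}\|\le(j/(2es))^j$, the term of degree $j$ has norm at most $2^{-j}$. Retain $J$ terms on each of the $J$ dyadic intervals which make up $[2^{-J},1]$, and omit $[0,2^{-J}]$. This places $Z$ within distance $3\cdot2^{-J}$ of a subspace of dimension at most $J^2$.

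Because $Z$ lies in the unit ball, $H(r)\le J^2\ln(1+4/r)$ whenever $3\cdot2^{-J}\le r/2$. For $0<\epsilon\le1$, Theorem 3 now bounds the length of every run by
$$C\,\theta^{-1}\ln^3\big(2/(\theta\epsilon)\big),$$
with an absolute constant $C$. The bound is independent of $n$, of the spectrum of $A$, and of the target. For discretized diffusion problems with the stated normalization, it is independent of the mesh.

### A harmonic oscillator

The next example shows that the choice of coordinates in (3) matters. Let $e^{At}$ be rotation of the plane through the angle $t$. Take $B=(0,1)$, $U=[-1,1]$, $X=[-2,2]\times\{1\}$, and $\Omega=[0,\pi/2]$.

Then $G(t)=(\sin t,\cos t)$. The lowest face of $K(\omega)$ is at height $1-\sin\omega$ and contains the segment $[-1,1]\times\{1-\sin\omega\}$. Thus $\rho(\omega)=1-\sin\omega$, $\omega^*=\pi/2$, and A4 fails. Nevertheless, the exact run for $K$ reaches $\omega^*$ in one step.

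Suppose instead that Algorithm AP1 is applied to the reachable set $e^{A\omega}K(\omega)$ itself, with the normal held fixed in Step 2. In the exact run, the normal chosen at $\omega_k$ corresponds at time $\omega_k+s$ to the direction $(\sin s,\cos s)$ for $K$. The point $(-1,\rho(\omega_k))$ remains in $K(\omega_k+s)$, so Step 2 ends no later than $s=\arctan\rho(\omega_k)$. With $t_k=\omega^*-\omega_k$, this gives
$$t_{k+1}\ge t_k-t_k^2/2.$$
Hence $1/t_{k+1}\le1/t_k+3$ and $t_k\ge1/(3k+1)$. The convergence is not geometric. To dispense with A4 one should therefore use (3), or transport the normal as in Remark 2.

## VIII. Conclusions

For linear regulator problems in the form (3), the outer iteration of Algorithm AP1 needs no transversality when zero is in the relative interior of the control set. With symmetric controls its guaranteed ratio is set by $n$ and $\theta$ alone, so poor conditioning affects only the constant in the error estimate. For $n\ge2$ and $U\neq\{0\}$, this condition on $U$ is also necessary for a logarithmic worst-case bound. The exact order of the worst case has been found for each of the other two positions of zero.

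The best dependence on the asymmetry $\alpha$ has not been determined. Neither has the exponent for exact runs when zero is on the relative boundary of $U$ and $n\ge3$; by Theorem 7 it lies between $1/2$ and $n/(n+2)$.
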